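\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\pT}{^{\prime\top}}
\newcommand{\Fr}{_{\mathrm F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Oracle Inequalities and the Price of Learning\\ the Kernel Weights in MKL}
\author{Claude}
\date{Autonomous unpublished manuscript}

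\begin{document}
\maketitle

\begin{abstract}
Multiple kernel learning (MKL) chooses nonnegative weights for $M$ kernels from data, and existing theory suggests that this choice costs at most a factor of $\log M$. We study the cost in Gaussian regression with arbitrary kernels. We construct one estimator that competes with kernel ridge regression at all weights simultaneously, sparse or not. Its risk is at most a constant times the usual bias bound plus $O(\log^2M)$ times the exact variance. There is no assumption on the spectra, on the dependence between the kernels, or on the sample size. The bound can be polynomially smaller than those based on sparsity or effective dimension, and the order $\log^2M$ cannot be improved. We then show that a polylogarithmic factor is not enough to compete with the optimal estimator for a known kernel. For a standard convex block-norm regularizer, the minimax risk over the MKL ball can exceed that of its hardest kernel combination by a factor of $\exp(c\sqrt{\log M})$. The upper bound rests on a new covering theorem for unions of ellipsoids, and the lower bounds on kernels built from error-correcting codes.
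\end{abstract}

\section{Introduction}
A kernel method depends on its kernel, and in practice there are many candidates. An image, for instance, can be described by several local descriptors, each pooled over several regions and compared at several bandwidths. The experiments of \citet{TS10} use 1,760 kernels obtained in this way. Multiple kernel learning (MKL) combines $M$ such candidates with nonnegative weights $d_1,\ldots,d_M$ fitted to the data \citep{Lan04,BLJ04}. \citet{TS10} showed that many MKL methods differ only in the regularizer placed on these weights. They observed that very sparse weights tended to predict worse than non-sparse ones, and they asked for a theory of when each kind should be used.

We study the question that lies behind the choice of a regularizer: how closely can any method imitate an oracle that is given the best weights? We work in fixed-design regression with Gaussian noise of variance $\sigma^2$. Kernels such as those above are strongly dependent, so we make no assumption about the Gram matrices.

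The known answers involve at most one power of $\log M$. This is the price of ideal shrinkage in an orthogonal basis \citep{DJ94} and of subset selection for an arbitrary design \citep{FG94,BM01}. Tuning one ridge parameter is essentially free \citep{Kne94}, and selecting one of $M$ tuned kernels costs an additive $\sigma^2\log M$ \citep{BY20}. For MKL itself, \citet{CMR10} proved slow rates with a factor $\sqrt{\log M}$. Fast rates were obtained by \citet{KY10}, \citet{KB11} and \citet{Suz11}, with assumptions or constants that limit the dependence between the kernels. \citet{Suz12} removed such conditions for a Bayesian estimator of a sparse combination. General aggregation theorems \citep{DS12,Bel18} also need no such conditions, but on a grid of $M$-dimensional weight vectors they cost at least $\sigma^2M$.

Our first contribution is an oracle inequality over all weights. Let $S_d$ be the smoothing matrix of kernel ridge regression with weights $d$, and let $B_d(f)$ be the usual bound on its squared bias. We construct an estimator $\hat f$ such that
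\begin{align}
\label{eq:main}
\E\|\hat f-f\|^2\le c\inf_{d\in\Real_+^M}\Big\{B_d(f)+\sigma^2(\tr S_d^2+1)\log^2M\Big\}
\qquad\text{for every }f.
\end{align}
Here $\sigma^2\tr S_d^2$ is the exact variance. Bounds for kernel methods more often contain the larger effective dimension $\tr S_d$, and for MKL the difference matters. For rank-one kernels, the bound with $\tr S_d$ is no better than subset selection. The bound with $\tr S_d^2$ records the gain from averaging many kernels, which can be a power of $M$. We also prove that $\log^2M$ is the exact order in \eqref{eq:main}.

Our second contribution is that the price is not polylogarithmic when the oracle may use its kernel optimally. Divide the kernels into groups, let the weights within each group be an unknown convex combination, and add the groups uniformly. This is the convex model for choosing one bandwidth per feature. We show that its minimax risk can be $\exp(c\sqrt{\log M})$ times that of the hardest kernel in the model. The lower bound holds for all estimators, whatever their running time.

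Section~\ref{sec:oracles} defines the oracles and compares them. Section~\ref{sec:upper} proves \eqref{eq:main}, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} describes what remains open.

\section{Oracles for multiple kernel learning and their relations}
\label{sec:oracles}
We begin with the risk of a fixed kernel combination. We then list four ways to measure the performance of the best weights, and explain why \eqref{eq:main} takes the form it does.

\subsection{Risk of a fixed kernel combination}
We observe $y=f+\sigma z$, where $f\in\Real^N$ is the vector of values of the regression function, $z$ is standard Gaussian, and $\sigma>0$ is known. The Gram matrices $K_1,\ldots,K_M$ are arbitrary positive semidefinite $N\times N$ matrices, and $M\ge2$. For $d\in\Real_+^M$, put $K_d=\sum_md_mK_m$. The squared RKHS norm is $\|g\|_d^2=g\T K_d^+g$ on the range of $K_d$, and $+\infty$ elsewhere. Its unit ball is
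\[
\calB_d=\{A\beta:\|\beta\|\le1\}\qquad\text{for any matrix $A$ with }AA\T=K_d .
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|\Fr$ for the Frobenius norm, and $\lambda_j$ for the $j$th largest eigenvalue (zero for $j>N$). The letter $c$ denotes positive absolute constants, which may differ between occurrences, and $u\lesssim v$ means $u\le cv$.

Kernel ridge regression minimizes $\|y-g\|^2+\|g\|_d^2$; the regularization constant is absorbed into $d$. The solution is $S_dy$ with $S_d=K_d(I+K_d)^{-1}$, and its risk is
\begin{align}
\label{eq:risk}
\E\|S_dy-f\|^2=\|(I+K_d)^{-1}f\|^2+\sigma^2\tr S_d^2 .
\end{align}
The squared bias is at most the value of the objective on noiseless data,
\begin{align}
\label{eq:B}
B_d(f):=f\T(I+K_d)^{-1}f=\min_g\big\{\|f-g\|^2+\|g\|_d^2\big\}.
\end{align}

\subsection{Four oracles}
An oracle is specified by a bias term and a variance term. For $a,b\ge1$, we call $(a,b)$ \emph{attainable} for $M$ kernels if, for every $N$ and all $K_1,\ldots,K_M$, some estimator satisfies
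\begin{align*}
\E\|\hat f-f\|^2\le\inf\big\{a\cdot\text{bias}+b\cdot(\text{variance}+\sigma^2)\big\}\qquad\text{for all }f\in\Real^N .
\end{align*}
The infimum is over the parameters of the oracle. The \emph{price} of the oracle is the infimum of all $b$ for which $(b,b)$ is attainable.

\begin{example}[Effective dimension]
\label{ex:eff}
The terms are $B_d(f)$ and $\sigma^2\tr S_d$. The empirical Bayesian regularizer of \citet{TS10} is, up to normalization, the larger quantity $\log\det(I+K_d)\ge\tr S_d$.
\end{example}

\begin{example}[Ridge oracle]
\label{ex:ridge}
The terms are $B_d(f)$ and the exact variance $\sigma^2\tr S_d^2$.
\end{example}

\begin{example}[Spectral cut-off]
\label{ex:cut}
The terms are $\lambda_{j+1}(K_d)\|f\|_d^2$ and $\sigma^2j$, where $j\ge0$ and $\|f\|_d<\infty$. Their sum bounds the risk of projecting $y$ onto $j$ leading eigenvectors of $K_d$. With the best $j$, this projection is minimax over an RKHS ball up to a constant \citep{DLM90}.
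\end{example}

\begin{example}[Pointwise risk]
\label{ex:point}
The terms are the two summands in \eqref{eq:risk}.
\end{example}

Table~\ref{tab:price} collects the results for these oracles.

\begin{table}[tb]
\centering
\caption{The price of learning the weights of $M$ kernels. The first row is classical and is stated for rank-one kernels. All lower bounds already hold for rank-one kernels.}
\label{tab:price}
\medskip
\small
\begin{tabular}{l|c|c|c|l}
Oracle & Bias & Variance & Price & Reference\\ \hline\hline
Effective dimension & $B_d(f)$ & $\sigma^2\tr S_d$ & $\Theta(\log M)$ & Proposition~\ref{prop:sparse}\\ \hline
Ridge & $B_d(f)$ & $\sigma^2\tr S_d^2$ & $(\log M)^{2+o(1)}$ & Theorems~\ref{thm:upper}, \ref{thm:sharp}\\ \hline
Spectral cut-off & $\lambda_{j+1}(K_d)\|f\|_d^2$ & $\sigma^2j$ & $\ge\exp(c\sqrt{\log M})$ & Corollary~\ref{cor:cut}\\ \hline
Pointwise risk & $\|(I+K_d)^{-1}f\|^2$ & $\sigma^2\tr S_d^2$ & $\ge cM$ & Proposition~\ref{prop:point}
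\end{tabular}
\end{table}

\subsection{Sparse and non-sparse kernel weights}
For rank-one kernels, the first oracle coincides with subset selection. This follows from a known identity for determinantal sampling \citep{DKM20}.

\begin{proposition}
\label{prop:sparse}
Let $K_m=x_mx_m\T$, and let $V_J$ be the span of $\{x_m:m\in J\}$. Then
\begin{align}
\label{eq:subset}
\inf_d\big\{B_d(f)+\sigma^2\tr S_d\big\}=\min_{J\subseteq\{1,\ldots,M\}}\big\{\dist^2(f,V_J)+\sigma^2|J|\big\}.
\end{align}
\end{proposition}
\begin{proof}
For ``$\le$'', let $d_m\to\infty$ on $J$ and put $d_m=0$ elsewhere. For ``$\ge$'', let $A$ have columns $\sqrt{d_m}x_m$, and draw $J$ with probability proportional to $\det(A_J\T A_J)$. We have $\sum_Jt^{|J|}\det(A_J\T A_J)=\det(I+tK_d)$, and differentiating at $t=1$ gives $\E|J|=\tr S_d$. Appending the column $f$ to $A$ gives
$\E\dist^2(f,V_J)=\det(I+K_d+ff\T)/\det(I+K_d)-1=B_d(f)$.
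\end{proof}

The first row of Table~\ref{tab:price} therefore follows from \citet{FG94}, \citet{DJ94} and \citet{BM01}. The ridge oracle can be much stronger.

\begin{example}[Uniform combination of noisy features]
\label{ex:uniform}
Let $t=M^{1/4}\ge3$, let $e_0,\ldots,e_M$ be orthonormal, and put $x_m=e_0+\sqrt t\,e_m$ and $f=\sigma\sqrt t\,M^{-1}\sum_mx_m$. The uniform weights $d_m=t/M$ give $\|f\|_d^2=\sigma^2$. Apart from the largest one, the nonzero eigenvalues of $K_d$ equal $t^2/M$. Hence $B_d(f)+\sigma^2\tr S_d^2\le3\sigma^2$. On the other hand, $\dist^2(e_0,V_J)=t/(|J|+t)$. For $|J|\le t$, this gives $\dist(f,V_J)\ge\sigma\sqrt t\,(2^{-1/2}-t^{-3/2})\ge\sigma\sqrt t/2$. Both sides of \eqref{eq:subset} are thus at least $\sigma^2M^{1/4}/4$.
\end{example}

One might hope to use the exact bias as well as the exact variance. This is impossible.

\begin{proposition}
\label{prop:point}
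The price of the oracle in Example~\ref{ex:point} is at least $\lfloor M/2\rfloor/28$.
\end{proposition}
\begin{proof}
Let $n=\lfloor M/2\rfloor$ and take the rank-one kernels generated by $x_j^\pm=\sqrt n\,e_0\pm e_j$, $1\le j\le n$. Here and below we add zero kernels to reach exactly $M$. For $s\in\{\pm1\}^n$, put $f_s=\sigma\sum_jx_j^{s_j}$, and give weight $n^{-1/2}$ to the $n$ kernels in this sum. Then $f_s$ is an eigenvector of $K_d$ with eigenvalue $(n^2+1)/\sqrt n$, the other $n-1$ nonzero eigenvalues equal $n^{-1/2}$, and $\|f_s\|^2=\sigma^2n(n^2+1)$. So \eqref{eq:risk} is at most $3\sigma^2$. For uniformly random $s$, any estimator gets the sign of each coordinate $\sigma s_j$ wrong with probability at least $\Pr(z_1>1)>1/7$. Its average risk is therefore at least $\sigma^2n/7$.
\end{proof}

\section{An oracle inequality for arbitrary kernels}
\label{sec:upper}
For a positive semidefinite matrix $K$, define
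\[
\nu(K)=\sum_j\min\{1,\lambda_j(K)^2\}.
\]
Then $\nu(K_d)\le4\tr S_d^2$. Moreover, $\nu(AA\T)$ does not increase when $A$ is multiplied on either side by a matrix of norm at most one. We will show that all the balls $\calB_d$ with $\nu(K_d)\le k$ can be approximated by one list of $\exp(ck\log^2M)$ subspaces. The estimator then selects from such lists.

\subsection{Covering a union of ellipsoids}
We need a randomized form of spectral sparsification \citep{BSS12,CHS16}. It is derived in Appendix~\ref{app:sparse}.

\begin{lemma}
\label{lem:sparse}
Let $k\ge1$, and let $R$ have $n$ rows and at most $k$ orthonormal columns. There is a random vector $\omega$ of $n$ nonnegative integers such that $\E\omega_j\le4$ for every $j$, and such that every realization has at most $ck$ nonzero entries and satisfies $I\preceq R\T\diag(\omega)R\preceq3I$.
\end{lemma}

The next lemma is the main step. Maurey's method \citep{Pis81} describes a vector by a sparse random approximation. In our setting that approximation may be very far from the vector, because we do not control the sum of the small eigenvalues. We use $O(\log n)$ such approximations only as a fingerprint, and prove that two vectors with the same fingerprint are close to each other. The majority argument is the one behind the median of means. The final passage from a dual norm to the Euclidean norm is familiar from the duality of entropy \citep{AMS04}.

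\begin{lemma}
\label{lem:cover}
Let $n\ge2$, $1\le k\le n$, and let $x_1,\ldots,x_n\in\Real^N$ be unit vectors. Consider all matrices $A=(\alpha_1x_1,\ldots,\alpha_nx_n)$ such that $\nu(AA\T)\le k$ and each $\alpha_j\in[0,2n]$ is a multiple of $1/n$. The set of all points $A\beta$ with $\|\beta\|\le1$ is a union of at most $\exp(ck\log^2n)$ sets of diameter at most $c$.
\end{lemma}
\begin{proof}
\emph{Step 1: the fingerprint.}
Fix $(A,\beta)$, and put $g=A\beta$ and $K=AA\T$. Let the columns of $R$ be the right singular vectors of $A$ with singular values above one. There are at most $k$ of them; if there are none, products of empty matrices are read as zero. Put $F=AR$, $T=A-FR\T$ and $Q=TT\T$. Then
\begin{align}
\label{eq:split}
K=FF\T+Q,\qquad F\T T=0,\qquad\|T\|\le1,\qquad\tr(KQ)=\tr Q^2\le k .
\end{align}

Let $\ell=\lceil c\log n\rceil\ge4$, with $c$ sufficiently large. For $l=1,\ldots,\ell$, draw independent copies $\omega^l$ of the vector in Lemma~\ref{lem:sparse}. With $\Omega_l=\diag(\omega^l)^{1/2}$, define
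\[
X_l=A\Omega_l,\qquad G_l=R\T\Omega_l,\qquad J_l=T\Omega_l,\qquad C_l=G_l\T(G_lG_l\T)^{-1}R\T .
\]
These matrices satisfy
\begin{align}
\label{eq:facts}
\begin{gathered}
X_l=FG_l+J_l,\qquad F\T J_l=0,\qquad\E J_lJ_l\T\preceq4Q,\\
I\preceq G_lG_l\T\preceq3I,\qquad G_lC_l=R\T,\qquad\|C_l\|\le1 .
\end{gathered}
\end{align}

Independently for each $l$, and independently of the $\omega^l$, let $\beta^l$ be the average of $k$ independent vectors, each equal to $\|\beta\|^2e_j/\beta_j$ with probability $\beta_j^2/\|\beta\|^2$. (If $\beta=0$, take $\beta^l=0$.) It has mean $\beta$, covariance at most $I/k$, and at most $k$ nonzero entries. Put
\[
w_l=A\beta^l-X_lC_l(\beta^l-\beta).
\]
This vector lies in the span of at most $ck$ of the $x_j$. Since $X_lC_l=FR\T+J_lC_l$, we have $w_l-g=(T-J_lC_l)(\beta^l-\beta)$. Hence, for every $x$,
\[
\E\langle x,w_l-g\rangle^2\le\frac2k\big(\|T\T x\|^2+\E\|J_l\T x\|^2\big)\le\frac{10}k\,x\T Qx .
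\]

Call $l$ \emph{good for $j$} if
\begin{align}
\label{eq:good}
\|J_l\T x_j\|^2+k\langle x_j,w_l-g\rangle^2\le280\,x_j\T Qx_j .
\end{align}
By Markov's inequality, this fails with probability at most $1/20$. Each of the following events has probability at least $9/10$:
\begin{itemize}
\item[(i)] for every $j$, at least $7\ell/8$ indices are good for $j$;
\item[(ii)] $\ell^{-2}\sum_{l\ne i}\|J_l\T J_i\|\Fr^2\le160k$, where the sum is over ordered pairs;
\item[(iii)] $\sum_l\big(\sum_j\omega^l_j+\|w_l-g\|^2\big)\le140\ell n$.
\end{itemize}
For (i), use Hoeffding's inequality and a union bound over $j$. For (ii), use $\E\|J_l\T J_i\|\Fr^2\le16\tr Q^2$. For (iii), use $\tr Q\le n$. Fix a realization in which all three hold.

By (iii), $\|w_l\|\le n^c$. In each span of at most $ck$ of the $x_j$, fix in advance an $n^{-2}$-net of the ball of that radius. Together the nets have at most $n^{ck}$ points. The fingerprint of $(A,\beta)$ consists of the matrices $X_1,\ldots,X_\ell$ and, for each $l$, a net point within $n^{-2}$ of $w_l$. Each $X_l$ is determined by at most $ck$ triples $(j,\alpha_j,\omega^l_j)$, and each triple has at most $n^c$ possible values. So there are at most $n^{ck\ell}\le\exp(ck\log^2n)$ fingerprints.

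\emph{Step 2: the large eigenvalues.}
Suppose that $(A,\beta)$ and $(A',\beta')$ have the same fingerprint, and mark the objects of the second pair with primes. We claim that
\begin{align}
\label{eq:claim}
\tr(K'Q)+\tr(KQ')\lesssim k .
\end{align}
Since $X_l=X_l'$, we may define
\[
\Delta_l=FG_l-F'G_l'=J_l'-J_l,\qquad\delta^2=\frac1\ell\sum_l\|\Delta_l\|\Fr^2 .
\]
By \eqref{eq:split} and \eqref{eq:facts}, $\|T\T F'\|\Fr\le\|T\T F'G_l'\|\Fr=\|T\T\Delta_l\|\Fr\le\|\Delta_l\|\Fr$ for every $l$. Also $\tr(Q'Q)\le k$ by the Cauchy--Schwarz inequality. Therefore
\begin{align}
\label{eq:cross}
\tr(K'Q)=\|T\T F'\|\Fr^2+\tr(Q'Q)\le\delta^2+k ,
\end{align}
and likewise for $\tr(KQ')$. It remains to show that $\delta^2\lesssim k$.

Put $Z_i=F\T J_i'$ and $Z_i'=F\pT J_i$. Taking the inner product of the two expressions for $\Delta_i$ gives
\begin{align}
\label{eq:inner}
\|\Delta_i\|\Fr^2=\langle G_i,Z_i\rangle+\langle G_i',Z_i'\rangle\le\sqrt{3k}\,\big(\|Z_i\|\Fr+\|Z_i'\|\Fr\big).
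\end{align}
For $l\ne i$, put $E_{li}=\Delta_l\T X_i=J_l\pT J_i'-J_l\T J_i$, and let $\varepsilon_i^2=\ell^{-1}\sum_{l:\,l\ne i}\|E_{li}\|\Fr^2$. By (ii), $\ell^{-1}\sum_i\varepsilon_i^2\lesssim k$. Substituting $X_i=F'G_i'+J_i'$ into the definition of $E_{li}$, and using $\Delta_l\T J_i'=G_l\T Z_i$, we obtain
\begin{align}
\label{eq:key}
G_l\T Z_i=E_{li}-\Delta_l\T F'G_i' .
\end{align}
Since $F'G_i'C_i'=A'-T'$, multiplication by $C_i'$ gives
\[
G_l\T Z_iC_i'=E_{li}C_i'+\Delta_l\T T'-\Delta_l\T A' .
\]

The matrix $Z_iC_i'$ does not depend on $l$, and $G_l\T$ does not decrease norms. We may therefore bound different columns of $Z_iC_i'$ with different indices $l$. Fix $j$ and write $a_j'=A'e_j=\alpha_j'x_j$. By (i), at least $3\ell/4-1\ge\ell/2$ indices $l\ne i$ are good for $j$ for both pairs. For each of them, \eqref{eq:good} and $\Delta_l=J_l'-J_l$ give
\[
\|Z_iC_i'e_j\|^2\lesssim\|E_{li}C_i'e_j\|^2+\|\Delta_l\T T'e_j\|^2+a_j\pT(Q+Q')a_j' .
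\]
Average over these indices, and bound the average of the first two terms by $2/\ell$ times their sum over all $l\ne i$. Summing over $j$ and using \eqref{eq:split} and \eqref{eq:cross}, we get
\[
\|Z_iC_i'\|\Fr^2\lesssim\varepsilon_i^2+\delta^2+\tr\big(K'(Q+Q')\big)\lesssim\varepsilon_i^2+\delta^2+k .
\]

The matrix $\Pi=C_i'R'G_i'$ is the orthogonal projection onto the row space of $G_i'$, and $\|Z_i\Pi\|\Fr\le\sqrt3\|Z_iC_i'\|\Fr$. By \eqref{eq:key}, $G_l\T Z_i(I-\Pi)=E_{li}(I-\Pi)$ for every $l\ne i$, so $\|Z_i(I-\Pi)\|\Fr^2\le2\varepsilon_i^2$. Thus $\|Z_i\|\Fr^2\lesssim\varepsilon_i^2+\delta^2+k$, and by symmetry the same holds for $Z_i'$. Averaging \eqref{eq:inner} over $i$ yields
\[
\delta^2\lesssim\sqrt{k(k+\delta^2)} .
\]
Hence $\delta^2\lesssim k$, which proves \eqref{eq:claim}.

\emph{Step 3: the distance between the two points.}
We have $\|w_l-w_l'\|\le2n^{-2}$ for every $l$. For each $j$, an index that is good for both pairs gives
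\[
\langle x_j,g-g'\rangle^2\lesssim k^{-1}x_j\T(Q+Q')x_j+n^{-4}.
\]
Multiply by $\alpha_j^2\le4n^2$ and sum over $j$. By \eqref{eq:split} and \eqref{eq:claim},
\[
\|A\T(g-g')\|^2\lesssim k^{-1}\tr\big(K(Q+Q')\big)+1\lesssim1 .
\]
The same holds for $A'$. Finally, $\|g-g'\|^2=\langle\beta,A\T(g-g')\rangle-\langle\beta',A\pT(g-g')\rangle\lesssim1$.
\end{proof}

\subsection{From the covering to an estimator}
We now remove the restrictions on the ranks of the kernels and on the size of the weights. The result does not depend on $N$.

\begin{theorem}
\label{thm:list}
For all $K_1,\ldots,K_M$ and every integer $k\ge1$, there is a list $\calV_k$ of at most $\exp(ck\log^2M)$ linear subspaces, each of dimension at most $2k$, such that
\[
\min_{V\in\calV_k}\dist(g,V)\le c\,\|g\|_d\qquad\text{for all $g\in\Real^N$ and all $d\in\Real_+^M$ with }\nu(K_d)\le k .
\]
\end{theorem}
\begin{proof}
By homogeneity, we may assume $g\in\calB_d$. Write the spectral decomposition of $K_m$ as $\sum_iv_{mi}v_{mi}\T$, with $\|v_{mi}\|^2=\lambda_i(K_m)$ and $v_{mi}=0$ for $i>N$. Since $\nu(d_mK_m)\le k$, we have $d_m\lambda_i(K_m)\le1/M$ for $i>kM^2$. These terms contribute a matrix of norm at most one to $K_d$. Let $A$ have the remaining $n=kM^3$ columns $\sqrt{d_m}v_{mi}$. Then $\nu(AA\T)\le k$, and $\|g-A\beta\|\le1$ for some $\beta$ with $\|\beta\|\le1$.

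Truncating the singular value decomposition gives $A=H+T$, where $H$ has rank at most $k$ and $\|T\|\le1$. Among the columns of $H$, choose a basis $H_J$ of its range that has maximal volume. By Cramer's rule, $H=H_JW$, where all entries of $W$ lie in $[-1,1]$, so $\|W\|\le n$. Let $U$ be the span of the vectors $v_{mi}$ indexed by $J$, and let $P$ be the orthogonal projection onto $U^\perp$. Then
\[
\|PA\|=\|P(A-A_JW)\|=\|P(T-T_JW)\|\le2n .
\]
There are at most $(en/k)^k=(eM^3)^k$ possibilities for $U$. For each of them, it suffices to approximate the possible vectors $PA\beta$ by a list of subspaces of dimension at most $k$, and then to add $U$ to each subspace.

Suppose first that $k\le M$, so that $n\le M^4$. Given $U$, the columns of $PA$ are nonnegative multiples of fixed unit vectors. Round their lengths down to multiples of $1/n$. This does not increase $\nu$, and it moves $PA\beta$ by at most one. Apply Lemma~\ref{lem:cover}, choose a point in each of the resulting sets, and list the spans of these points.

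Suppose next that $k>M$. Given $U$, the matrix $PA$ consists of $M$ blocks, each a nonnegative multiple of a fixed matrix. Rescale each block so as to round its norm down to a multiple of $1/M$. Again $\nu$ does not increase, and $PA\beta$ moves by at most one. The number of rounded matrices is at most
\[
(2nM+1)^M\le(3M^5)^M(k/M)^M\le\exp(ck\log M).
\]
Each has at most $k$ singular values above one. List the span of the corresponding left singular vectors; this adds at most one to the error.
\end{proof}

\begin{theorem}[Oracle inequality]
\label{thm:upper}
For every $N$ and all $K_1,\ldots,K_M$, there is an estimator that satisfies \eqref{eq:main} with an absolute constant $c$.
\end{theorem}
\begin{proof}
We use Gaussian model selection (\citealp{BM01}; \citealp[Theorem~4.2]{Mas07}). Given finitely many subspaces $V$ and numbers $\xi_V\ge0$ with $\sum_Ve^{-\xi_V}\le1$, least squares with a suitable penalty proportional to $\sigma^2(\dim V+\xi_V)$ satisfies
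\[
\E\|\hat f-f\|^2\lesssim\min_V\big\{\dist^2(f,V)+\sigma^2(\dim V+\xi_V+1)\big\}.
\]
Apply this to the disjoint union of $\calV_1,\ldots,\calV_N$, with $\xi_V=k+\log|\calV_k|$ for $V\in\calV_k$. Given $d$, take $k=\max\{1,\lceil\nu(K_d)\rceil\}\le4\tr S_d^2+1$, and let $g$ attain the minimum in \eqref{eq:B}. Theorem~\ref{thm:list} gives $V\in\calV_k$ with
\[
\dist^2(f,V)\le2\|f-g\|^2+c\|g\|_d^2\lesssim B_d(f),\qquad\dim V+\xi_V+1\lesssim k\log^2M .\qedhere
\]
\end{proof}

No regularizer on the weights enters the estimator. Its guarantee therefore applies at once to the weights allowed by $\ell_p$-norm MKL, Elastic-net MKL and the wedge penalty. It also adapts to the spectrum of the unknown combination.

\begin{corollary}[Polynomial spectra]
Let $0<s<2$ and $\Lambda>0$. Suppose that $f\in\calB_d$ for some $d$ with $\lambda_j(K_d)\le\Lambda j^{-1/s}$ for all $j$. The estimator of Theorem~\ref{thm:upper}, which uses none of $d$, $s$ and $\Lambda$, satisfies
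\[
\E\|\hat f-f\|^2\lesssim\frac1{2-s}\,\Lambda^{\frac s{1+s}}(\sigma^2\log^2M)^{\frac1{1+s}}+\sigma^2\log^2M .
\]
\end{corollary}
\begin{proof}
For $t>0$, we have $B_{d/t}(f)\le t$ and
\[
\tr S_{d/t}^2\le\int_0^\infty\min\{1,(\Lambda/t)^2x^{-2/s}\}\,dx=\frac2{2-s}(\Lambda/t)^s .
\]
Choose $t^{1+s}=\Lambda^s\sigma^2\log^2M$ in \eqref{eq:main}.
\end{proof}
Up to the logarithms, this is the classical rate for a known kernel. The same calculation with the effective dimension works only for $s<1$.

\section{Lower bounds from codes}
\label{sec:lower}
All the lower bounds in this section come from one construction. Each kernel describes one possible restriction of a codeword to an affine subspace. There are few restrictions and hence few kernels, although there are many codewords. This incidence structure is borrowed from low-degree testing \citep{RS96}. The eigenvalue estimate below resembles the global correlation argument of \citet{BRS11}.

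\subsection{Kernels from local views of a code}
Let $q$ be a power of two, let $n,w\ge1$, and put $r=q^w$. Let $\Phi$ be the set of all $q^{n(w+1)}$ affine maps $\phi:\FF_q^w\to\FF_q^n$. Let $\calC$ be a set of functions from $\FF_q^n$ to a finite alphabet $\calZ$, any two of which differ on at least a quarter of the points. Let $\calC_0$ be a set of functions from $\FF_q^w$ to $\calZ$ that contains $P\circ\phi$ for all $P\in\calC$ and $\phi\in\Phi$. Put
\[
L=\log|\calC|,\qquad\rho^2=\sigma^2L/2 .
\]

We work in the Euclidean space with orthonormal basis $e_{p,s}$, where $p\in\FF_q^n$ and $s\in\calZ$. For $\phi\in\Phi$ and $\pi\in\calC_0$, define
\[
x_{\phi,\pi}=\frac1r\sum_{\tau\in\FF_q^w}e_{\phi(\tau),\pi(\tau)},\qquad
K_{\phi,\pi}=\frac{q^n}{|\Phi|}\,x_{\phi,\pi}x_{\phi,\pi}\T .
\]
There are $M_0=q^{n(w+1)}|\calC_0|$ kernels, divided into groups indexed by $\phi$. Let
\[
\calD=\Big\{d\ge0:\ \sum\nolimits_\pi d_{\phi,\pi}\le1\text{ for every }\phi\Big\}.
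\]
A codeword $P$ defines the unit vector $u_P=q^{-n/2}\sum_pe_{p,P(p)}$. It also defines weights $d^P\in\calD$, equal to one at the pairs $(\phi,P\circ\phi)$ and zero elsewhere.

\begin{lemma}
\label{lem:code}
\begin{itemize}
\item[(a)] The vector $u_P$ is an eigenvector of $K_{d^P}$ with eigenvalue one. There are $q^n-1$ other nonzero eigenvalues, all equal to $1/r$.
\item[(b)] For every $d\in\calD$ and $j\ge1$, we have $\lambda_j(K_d)\le1/r+1/\sqrt j$.
\item[(c)] If $L\ge3$, every estimator has average risk at least $\rho^2/16$ over the signals $\rho u_P$, $P\in\calC$.
\end{itemize}
\end{lemma}
\begin{proof}
For uniform $\phi$ and $\tau\ne\tau'$, the points $\phi(\tau)$ and $\phi(\tau')$ are independent and uniform. Separating the terms with $\tau=\tau'$ gives
\[
K_{d^P}=\Big(1-\frac1r\Big)u_Pu_P\T+\frac1r\sum_pe_{p,P(p)}e_{p,P(p)}\T ,
\]
which proves (a).

For (b), we may assume that $j$ is at most the dimension. Form a matrix whose columns are $j$ leading orthonormal eigenvectors of $K_d$, and let $v_{p,s}\in\Real^j$ be its rows. Then $\sum\|v_{p,s}\|^2=j$ and $\sum\langle v_{p,s},v_{p',s'}\rangle^2=j$, where the sums run over all indices. With $p,p'$ independent and uniform,
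\begin{align*}
j\lambda_j(K_d)&\le q^n\,\E_\phi\max_\pi\Big\|\frac1r\sum_\tau v_{\phi(\tau),\pi(\tau)}\Big\|^2\\
&\le\frac{q^n}r\,\E_p\max_s\|v_{p,s}\|^2+q^n\,\E_{p,p'}\max_{s,s'}|\langle v_{p,s},v_{p',s'}\rangle|
\ \le\ \frac jr+\sqrt j .
\end{align*}
The last step uses the Cauchy--Schwarz inequality.

For (c), let $P$ be uniform. The mutual information between $P$ and $y$ is at most $\rho^2/(2\sigma^2)=L/4$. By Fano's inequality, every decoder errs with probability at least $1-(L/4+\log2)/L\ge1/2$. Distinct signals have squared distance at least $\rho^2/2$. Whenever the signal nearest to $\hat f$ is the wrong one, the loss is therefore at least $\rho^2/8$.
\end{proof}

\begin{example}[Reed--Muller kernels]
\label{ex:rm}
Let $\calZ=\FF_q$ and $D\le q/2$. Take for $\calC$ and $\calC_0$ the polynomials of total degree at most $D$ in $n$ and in $w$ variables, respectively. By the Schwartz--Zippel lemma, two codewords agree on at most half of the points. We have
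\[
L=\binom{D+n}{n}\log q,\qquad\log M_0=\Big(n(w+1)+\binom{D+w}{w}\Big)\log q .
\]
\end{example}

\subsection{The ridge oracle}
The next theorem shows that the order $\log^2M$ in Theorem~\ref{thm:upper} is exact. The exponent two persists even if we accept any polylogarithmic loss on the bias.

\begin{theorem}[Converse of Theorem~\ref{thm:upper}]
\label{thm:sharp}
Suppose that $(a,b)$ is attainable for the ridge oracle with $M$ kernels.
\begin{itemize}
\item[(a)] If $M$ exceeds an absolute constant, then $b\ge c\,a^{-2}\log^2M$.
\item[(b)] Let $0<\epsilon<1$. If $a\le(\log M)^{1/\epsilon}$ and $M$ is large enough in terms of $\epsilon$, then $b\ge(\log M)^{2-\epsilon}$.
\end{itemize}
\end{theorem}
\begin{proof}
Consider any instance of the construction with $M_0\le M$ and $L\ge3$. For $f=\rho u_P$ and $d=32a\,d^P$, Lemma~\ref{lem:code}(a) gives $B_d(f)\le\rho^2/(32a)$ and $\tr S_d^2\le1+(32a)^2q^{n-2w}$. Comparison with Lemma~\ref{lem:code}(c) yields
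\begin{align}
\label{eq:b}
b\ge\frac{L}{64\,\big(2+(32a)^2q^{n-2w}\big)} .
\end{align}

For (a), take $n=2$, $w=1$ and $\calZ=\{0,1\}$, and let $\calC_0$ contain all functions. The Varshamov--Gilbert bound \citep[Lemma~4.7]{Mas07} provides a code $\calC$ with relative distance at least $1/4$ and $L\ge q^2/8$. Here $M_0=q^42^q$, so the largest admissible $q$ is at least $c\log M$. Now apply \eqref{eq:b}.

For (b), use Example~\ref{ex:rm} with a fixed integer $w>1/\epsilon$ and $n=2w-1$. Let $q$ be the smallest power of two above $32^2(\log M)^{2/\epsilon}$. Let $D$ be the largest degree for which $M_0\le M$. Then $D\le\log M\le q/2$, and $D$ is of order $(\log M/\log\log M)^{1/w}$, with constants depending on $\epsilon$. Since $(32a)^2\le q$, inequality \eqref{eq:b} gives
\[
b\ge\frac L{192}\ge\frac{D^{2w-1}}{192\,(2w-1)!}\ge(\log M)^{2-\epsilon}
\]
for large $M$.
\end{proof}

These bounds are not confined to signals whose oracle risk is of order $\sigma^2$. If we take $k$ orthogonal copies of the construction, then the number of kernels, the bias, the variance and the Bayes risk are all multiplied by $k$.

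\subsection{The minimax oracle}
Suppose that the kernels are divided into groups and that $\calD$ allows total weight at most one in each group. Minimizing $\sum_m\|f_m\|_{\mathcal H_m}^2/d_m$ over $d\in\calD$, as in \citet{TS10}, gives the squared block norm
\begin{align}
\label{eq:vskl}
\sum_{\text{groups }\mathfrak g}\Big(\sum_{m\in\mathfrak g}\|f_m\|_{\mathcal H_m}\Big)^2 ,
\end{align}
where $\mathcal H_m$ is the RKHS of the $m$th kernel. This is an instance of variable sparsity kernel learning \citep{Afl11}. The sums $\sum_mf_m$ for which \eqref{eq:vskl} is at most one form the symmetric convex set $\calB_{\calD}=\bigcup_{d\in\calD}\calB_d$. For any set $\calB$, write
\[
\mathcal R(\calB)=\inf_{\hat f}\sup_{f\in\calB}\E\|\hat f-f\|^2 .
\]

\begin{theorem}
\label{thm:minimax}
For every sufficiently large $M$, there are $M$ kernels of rank at most one, not all zero, and a division into groups such that
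\[
\mathcal R(\calB_{\calD})\ \ge\ \exp\big(c\sqrt{\log M}\big)\,\sup_{d\in\calD}\mathcal R(\calB_d).
\]
\end{theorem}
\begin{proof}
Use Example~\ref{ex:rm} with $w=1$, $D=n$ and $q=2^n$. Then $M_0=2^{n(3n+1)}$, and $L\ge2^n$ for $n\ge2$. Take the largest $n$ with $M_0\le M$, so that $n\ge c\sqrt{\log M}$. Multiply every kernel by $\rho^2$.

By Lemma~\ref{lem:code}(a), the set $\calB_{\calD}$ contains every $\rho u_P$. Part (c) of the lemma then gives $\mathcal R(\calB_{\calD})\ge\sigma^2L/32$. If $d\in\calD$ is known, project $y$ onto $j=\lfloor L^{2/3}\rfloor$ leading eigenvectors of $K_d$. By part (b),
\[
\mathcal R(\calB_d)\le\sigma^2j+\rho^2\big(q^{-1}+(j+1)^{-1/2}\big)\le\sigma^2L\big(2L^{-1/3}+q^{-1}\big)\le3\cdot2^{-n/3}\sigma^2L .
\]
The ratio is at least $2^{n/3}/96$.
\end{proof}

A smaller field gives a trade-off between the two terms of the oracle inequality.

\begin{corollary}[Spectral cut-off]
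\label{cor:cut}
Let $M\ge8$ and $a\ge\log M$. If $(a,b)$ is attainable for the oracle in Example~\ref{ex:cut} with $M$ kernels, then $b\ge c\,M^{c/\log a}$. In particular, the price of this oracle is at least $\exp(c\sqrt{\log M})$ for large $M$.
\end{corollary}
\begin{proof}
Let $q$ be the power of two in $[64a,128a)$. If $M<q^4$, then $M^{1/\log a}$ is bounded and the claim follows from $b\ge1$. Otherwise, use Example~\ref{ex:rm} with $w=1$ and $D=n$, where $n\ge1$ is the largest integer with $q^{3n+1}\le M$. Then $n\le\log M\le q/2$ and $L\ge4\cdot2^n$. Take $f=\rho u_P$, $d=d^P$ and $j=1$. Lemma~\ref{lem:code} gives $\rho^2/16\le a\rho^2/q+2b\sigma^2$, so $b\ge cL\ge c\,2^n$. Since $3n+4>\log M/\log q$, the first claim follows. For the second, apply the first with $a=\max\{b,\log M\}$.
\end{proof}

For spectral cut-off, a polylogarithmic factor on the bias thus forces the factor $M^{\Omega(1/\log\log M)}$ on the variance. For ridge regression, a constant factor on the bias and $O(\log^2M)$ on the variance always suffice.

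\section{Conclusion}
\label{sec:conclusion}
The price of learning kernel weights depends on how accurately the oracle's performance is measured; see Table~\ref{tab:price}. For rank-one kernels, the effective dimension gives the familiar price $\log M$, but it records no advantage of non-sparse weights over subset selection. The exact variance of ridge regression does record that advantage, and one estimator achieves it for all kernels and all weights with the optimal factor $\log^2M$. Against the minimax risk for a known kernel, no power of $\log M$ suffices, even within a convex MKL model.

Several questions remain. Our estimator searches exponentially many subspaces and need not return a kernel combination. We do not claim that an existing MKL algorithm, or any efficient one, satisfies \eqref{eq:main}. We have no upper bound that matches Theorem~\ref{thm:minimax}, and we do not know whether a comparable separation holds for the $\ell_p$-norm or Elastic-net regularizers. Finally, the kernels in our lower bounds are algebraic, and it would be useful to know which conditions on practical kernel families exclude such behavior.

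\appendix
\section{Proof of Lemma~\ref{lem:sparse}}
\label{app:sparse}
We use the following theorem of \citet{CHS16}. For positive semidefinite $s\times s$ matrices $H_1,\ldots,H_n$ with sum $H$, there is $\omega\in\Real_+^n$ with at most $c_0s$ nonzero entries such that $H\preceq\sum_j\omega_jH_j\preceq2H$. Here $c_0$ is an absolute constant.

Let $Y$ be the set of all $\omega\in\Real_+^n$ that have at most $2c_0k$ nonzero entries and satisfy $I\preceq R\T\diag(\omega)R\preceq2I$. Given $\gamma\in\Real_+^n$, apply the theorem to the block-diagonal matrices
\[
H_j=(R\T e_je_j\T R)\oplus\gamma_j ,
\]
which have size at most $k+1\le2k$. We obtain $\omega\in Y$ with $\langle\gamma,\omega\rangle\le2\sum_j\gamma_j$.

Suppose that the convex hull of $Y$ were disjoint from $\{\omega\in\Real^n:\omega_j\le3\text{ for all }j\}$. A separating hyperplane would give a nonzero $\gamma\ge0$ with $\langle\gamma,\omega\rangle\ge3\sum_j\gamma_j$ for all $\omega\in Y$, a contradiction. Hence some finitely supported distribution on $Y$ has $\E\omega_j\le3$ for every $j$.

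Finally, round each coordinate up to an integer. This leaves the support unchanged and adds at most one to each coordinate. It therefore gives $\E\omega_j\le4$ and $I\preceq R\T\diag(\omega)R\preceq3I$. \qed

\end{document}
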